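# Rounding Methods for Euclidean k-Means with Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

In k-means with outliers, one chooses $k$ centers and discards $z$ points so as to minimize the total squared distance of the other points to their nearest centers. Gupta, Kumar, Lu, Moseley and Vassilvitskii gave a 274-approximation that discards $O(zk\log(n\Delta))$ points. The best ratio in the literature that respects both budgets is $9+\epsilon$.

We give a randomized polynomial-time $(3+\epsilon)$-approximation that respects both budgets, in Euclidean space of any dimension. The centers may be restricted to the input points or placed anywhere. The same method gives $5+\epsilon$ in every metric space.

## 1. INTRODUCTION

The k-means objective charges each point its squared distance to the nearest of $k$ centers. A few remote points can therefore decide where the centers go.

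**Clustering with outliers.** A standard remedy is to let the algorithm discard $z$ points. Gupta et al. [8] analyzed a local search for this problem. It returns $k$ input points of cost at most $274\cdot\mathrm{OPT}$, but may discard $O(zk\log(n\Delta))$ points, where $\Delta$ is the aspect ratio. They asked whether the extra outliers can be avoided, and whether Euclidean inputs allow stronger guarantees.

Wang et al. [17] lowered the ratio of local search to $9+\epsilon$, still with extra outliers. Krishnaswamy, Li and Sandeep [12] obtained $53.002+\epsilon$ with both budgets respected, and Jiang [10] recently improved this to $9+\epsilon$. We found no better ratio in the literature for Euclidean inputs with unrestricted $k$, $z$ and dimension. Even for $z=0$, the best Euclidean ratio reported there is $11/3+\epsilon$ [4].

**Our contributions.** We respect both budgets and obtain the ratio $3+\epsilon$ in Euclidean space, and $5+\epsilon$ in general metrics. The proof has three parts.

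1. We adapt the iterative randomized rounding of Byrka et al. [3] so that it preserves, in expectation, both the number of centers and the number of outliers. In [3], a candidate center is closed by its nearest unit of fractional opening. We choose this unit with an added penalty on the displacement of its mean, which gives the factor 3.
2. We turn the two expectations into guarantees, using a constant number of extra centers. The argument measures the errors of the process in the norm of a Macbeath region [14] of the linear program.
3. The extra centers can be saved in advance unless the optimum is very sensitive to $k$. In that case we partition the points into cells and use dynamic programming. This case distinction follows [5, 10], and Jiang [10] uses cells in the same role with ratio 9. A random choice between two cells gives ratio 3.

The running time is polynomial for fixed $\epsilon$, with a large exponent. The result is theoretical, and we report no experiments.

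## 2. BACKGROUND

### 2.1 Notation

Let $U$ be a multiset of $n$ points in a metric space. Let $F$ be a finite set of *candidates* that contains every point of $U$; the setting of [8] is $F=U$. Distances, or coordinates in the Euclidean case, are rational. Write $d_{ij}=d(i,j)$ and
$$cost(C,Z)=\sum_{j\in U\setminus Z}d(j,C)^2 .$$
OPT is the minimum over $C\subseteq F$ and $Z\subseteq U$ with $|C|\le k$ and $|Z|\le z$. We assume $\mathrm{OPT}>0$, since otherwise the $k$ most frequent locations are optimal. Throughout, $0<\epsilon\le1/100$, and
$$\alpha=3\ \text{ for Euclidean inputs},\qquad \alpha=5\ \text{ for general metrics}.$$

A *fractional solution* consists of nonnegative openings $y_i$, assignments $x_{ij}\le y_i$, and discarded masses $\zeta_j$, with $\sum_ix_{ij}+\zeta_j=1$ for each $j\in U$. Its cost is $\sum x_{ij}d_{ij}^2$. We write $|y|$ for the sum of the entries of $y$. The linear program $\mathrm{LP}(k',z')$ minimizes the cost subject to $|y|\le k'$ and $|\zeta|\le z'$. We may take $y\le1$ in an optimal solution. Let $L(k')$ be the value of $\mathrm{LP}(k',z)$.

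A *state* $X=(S,y,x,h,\zeta)$ is a partly rounded solution. It has open centers $S\subseteq F$ and openings $y\in[0,1]^F$. The unit mass of point $j$ is divided into nonnegative parts:

- *floating* masses $x_{ij}\le y_i$, with total $s_j$;
- *settled* masses $h_{ij}$, which vanish for $i\notin S$;
- the discarded mass $\zeta_j$.

The settled and discarded masses form the *reserve* of $j$, whose total is $1-s_j$. Put
$$V_j=\sum_ix_{ij}d_{ij}^2,\qquad B_j=\sum_ih_{ij}d_{ij}^2,\qquad V=\sum_jV_j,\qquad B=\sum_jB_j .$$

### 2.2 A coarse rounding algorithm

We use the iterative rounding of [12] as a subroutine, called Coarse. We need it to lose nothing on the settled cost, so we include the proof.

**LEMMA 1.** *Given a state, one can find in polynomial time $(C,Z)$ with $|C|\le|S|+|y|+5$, $|Z|\le|\zeta|$, and $cost(C,Z)\le B+100V$.*

PROOF. Split the candidates into co-located copies so that $x_{ij}\in\{0,y_i\}$, and let $F_j=\{i:x_{ij}>0\}$. Let $\hat d$ be $d$ with nonzero values rounded up to powers of two.

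Each point is *partial* or *full*. A full point has radius $R_j=\max_{i\in F_j}\hat d_{ij}$ and inner set $I_j=\{i\in F_j:\hat d_{ij}<R_j\}$. Some full points are *leaders*, and their sets $F_j$ are disjoint.

Now let the entries of $y$ vary in $[0,1]$, while $s_j,\zeta_j,B_j$ keep their input values. For partial $j$, put $\sigma_j=(1-y(F_j))/(1-s_j)$. We minimize
$$\sum_{j\text{ partial}}\Big(\sigma_jB_j+25\sum_{i\in F_j}y_i\hat d_{ij}^2\Big)+25\sum_{j\text{ full}}\Big(\sum_{i\in I_j}y_i\hat d_{ij}^2+(1-y(I_j))R_j^2\Big)$$
subject to the following constraints:

- $|y|$ is at most its input value, and $\sum_{j\text{ partial}}\sigma_j\zeta_j\le|\zeta|$;
- $y(F_j)=1$ for leaders;
- the *side constraints* $y(F_j)\le1$ for partial points and $y(I_j)\le1$ for full points.

A point with a tight side constraint can be *updated*. If it is partial, it becomes full. If it is full, $F_j$ is replaced by $I_j$, and $R_j,I_j$ are recomputed. Then $j$ becomes or remains a leader, unless $F_j$ meets the set of another leader of radius at most $R_j$. When $j$ becomes a leader, it evicts the leaders whose sets meet $F_j$. An update preserves the feasibility and the objective value of the current $y$.

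Start with all points partial, and update those with $s_j=1$. Then alternately find an optimal vertex and update a point, until the vertex has no tight side constraint. Each update makes a point full or shrinks a set, so there are polynomially many. The objective stays at most $B+100V$.

Suppose the last vertex has $f$ fractional entries. A leader's set that contains one of them contains at least two. Hence $f\le f/2+2$, so $f\le4$. Open $S$ and the support of $y$.

A point that is ever a leader of radius $R$ ends within $3R$ of an open center. This follows by backward induction on time. The only nontrivial case is eviction by a leader of radius $R'\le R/2$, which gives distance at most $R+R'+3R'\le3R$. Considering its last update, every full point therefore ends within $5R_j$ of an open center.

Assign mass $y_i$ to each $i\in F_j$ for partial $j$, and to each $i\in I_j$ for full $j$. Complete a partial point with $\sigma_j$ times its reserve, and a full point with its nearest open center. This assignment costs at most the objective and discards mass at most $|\zeta|$. A cheapest assignment with this discarded mass discards the farthest points first, so it splits at most one point. Open one more center at that point. □

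## 3. THE ALGORITHM

The algorithm has two procedures, Walk and Cells. They use the following constants, which depend only on $\epsilon$:
$$T=\Big\lceil\ln\frac{100}{\epsilon}\Big\rceil,\quad \rho=\frac{\epsilon}{42},\quad \gamma=\frac{\rho\epsilon^2}{2100},\quad \eta=\frac{\rho\gamma^2}{512T},$$
$$c_0=1+\Big\lceil\frac{2T}{\eta\rho}\Big\rceil,\quad c=c_0+11,\quad \lambda=\frac{\epsilon}{c},\quad \delta=\frac{\epsilon^2\lambda}{256}.$$

### 3.1 Rounding with outliers

Fix a state $X$. The *sources* are the candidates $o$ with $y_o>0$, together with one dummy source $o_0$ located at an arbitrary open center. The dummy always has $y_{o_0}=1$ and $x_{o_0j}=0$, and it is not counted in $|y|$.

**Lists.** Each candidate $i$ with $y_i>0$ has a *list*. This is a probability vector $(\kappa_{io})_o$ on the sources, with $\kappa_{io}\le y_o$, that minimizes
$$\sum_o\kappa_{io}d_{io}^2+\Big\|\sum_o\kappa_{io}(o-i)\Big\|^2. \tag{1}$$
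In a general metric the second term is omitted. Put $\varphi_{io}=\kappa_{io}/y_o$, and define
$$u_{ij}=\sum_ox_{oj}(1-\varphi_{io}),\qquad q_{ij}=\sum_o(y_o-x_{oj})\varphi_{io}=u_{ij}+1-s_j .$$

**Moves.** Each source $o$ defines a new state $X^o$. We add $o$ to $S$ and multiply the opening of every candidate $i$ by $1-\varphi_{io}$. The new assignment of point $j$ is the mixture of the following two, with weights $x_{oj}/y_o$ and $1-x_{oj}/y_o$.

- *Hit.* Keep floating mass $(1-\varphi_{io})x_{ij}$ at each $i$ with $\alpha d_{ij}^2\le d_{oj}^2$. Settle everything else, including the reserve, at $o$.
- *Miss.* Keep floating mass $(1-\varphi_{io})x_{ij}$ at every $i$. Of the released mass $\varphi_{io}x_{ij}$, settle the fraction $u_{ij}/q_{ij}$ at $o$. Add the remaining fraction $(1-s_j)/q_{ij}$ to the old reserve, in proportion to its entries.

If the miss has positive weight and releases mass from $i$, then $q_{ij}>0$. So the move is well defined.

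**Damping.** The effect of the move on the two budgets is
$$v_o=\big(\mathbf 1[o\ne o_0]+|y^o|-|y|,\ \ |\zeta^o|-|\zeta|\big)\in\mathbb R^2 .$$
The polygon $\mathcal P_X=\{\sum_o\sigma_oy_ov_o:|\sigma_o|\le1\}$ is the unit ball of a norm $\|\cdot\|_X$ on its span. We apply the move with weight $w_o=\min\{1,\eta/\|v_o\|_X\}$, where $w_o=1$ if $v_o=0$.

> **Algorithm 1: Walk$(k')$**
>
> 1. Let $X$ be an optimal solution of $\mathrm{LP}(k',z)$, with $S=\{o_0\}$ and $h=0$. Put $\Lambda=\lceil k'+1+2/\eta\rceil$.
> 2. Repeat $T\Lambda$ times:
>    - Choose at most one source, taking $o$ with probability $y_o/(w_o\Lambda)$.
>    - If $o$ is chosen, add it to $S$ and replace $(y,x,h,\zeta)$ by $(1-w_o)X+w_oX^o$.
>    - Round $y,x,h$ down to multiples of $1/(2n|F|T\Lambda)$. Add the lost assignment mass to $\zeta$.
> 3. Let $(C_1,Z_1)=\mathrm{Coarse}(X)$.
> 4. Move each point of $U\setminus Z_1$ to its nearest center in $C_1$. Solve $\mathrm{LP}(k'+c_0+5,z+1)$ on the moved instance, and apply Coarse with $S=\emptyset$.
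> 5. Move the points back. If $z+1$ points are discarded, open a center at one of them and keep it. Return the solution.

Lemma 8 shows that the probabilities in step 2 sum to at most one.

### 3.2 Cells

Given $\tau>0$ and $a\in F$, let $r(a)$ be the least $r$ such that
$$r^2\cdot|\{j\in U:d_{aj}\le r\}|\ge\tau .$$
Scan $F$ in order of nondecreasing $r$. Make $a$ an *anchor* if it is farther than $4r(a)$ from all earlier anchors. This is the density rule of Mettu and Plaxton [15].

> **Algorithm 2: Cells**
>
> Try all of the guesses below, and return the cheapest solution found.
>
> 1. Guess $\tau\in[\delta\,\mathrm{OPT},2\delta\,\mathrm{OPT}]$ and compute the anchors.
> 2. Guess a prefix of the anchor sequence to retain, and at most $6/\delta$ anchors to delete from it.
> 3. Guess a set $G\subseteq F$ of at most $\min\{k,6/\delta\}$ centers. Guess $D$, which is a distance between two anchors or $\infty$.
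> 4. For each point $j$, let $a_1$ be its nearest remaining anchor. In the Euclidean case, let $a_2$ be its nearest remaining anchor subject to $d(a_1,a_2)\ge D$ and $d(j,a_2)<D/\sqrt3$. If $a_2$ exists, put $j$ in the cell of $a_2$ with probability $1/3$. In all other cases put $j$ in the cell of $a_1$. If no anchor remains, use a single cell.
> 5. Find the cheapest solution within both budgets that opens $G$ and at most one further candidate for each cell. Each kept point must be served by $G$ or by the candidate chosen for its own cell.

The full algorithm, Round-Outlier, enumerates all center sets if $k\le c$. Otherwise it runs Walk$(k-c)$ and Cells $O(\epsilon^{-1}\log n)$ times each and returns the cheapest solution. It then pads this solution to exactly $k$ centers and $z$ outliers, which cannot raise the cost.

### 3.3 Running time

**THEOREM 2.** *Round-Outlier runs in time $N^{\mathrm{poly}(1/\epsilon)}$ on inputs of length $N$.*

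PROOF. Each list solves a convex quadratic program, which can be done exactly in polynomial time [11]. Each $\|v_o\|_X$ is the value of a linear program. The rounding in step 2 of Walk keeps all encodings of polynomial length.

In Cells, OPT lies within a factor $n$ of some $d_{ij}^2$, so $O(n|F|\log n)$ guesses for $\tau$ suffice. There are $N^{O(1/\delta)}$ choices for the other guesses. For step 5, tabulate the least cost of each cell, with or without its own center, for each number of discarded points. Combine the tables by dynamic programming on the numbers of centers and outliers. □

### 3.4 Clustering quality

The next statement is our main result. It is proved in Section 4.

**THEOREM 3.** *Round-Outlier returns $C\subseteq F$ and $Z\subseteq U$ with $|C|=k$ and $|Z|=z$. With probability at least $1-1/n$,*
$$cost(C,Z)\le(3+O(\epsilon))\,\mathrm{OPT}$$
*for Euclidean inputs, and $cost(C,Z)\le(5+O(\epsilon))\,\mathrm{OPT}$ for general metrics.*

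**COROLLARY 4.** *For every fixed $\epsilon>0$, k-means with outliers has a randomized polynomial-time $(3+\epsilon)$-approximation when centers may be placed anywhere in Euclidean space.*

PROOF. Let $F$ consist of the means of all multisets of $m$ input points; it contains $U$. As a center for a cluster, the mean of $m$ independent uniform samples from it has expected cost $1+1/m$ times that of the centroid [9]. Take $m=\Theta(1/\epsilon)$, apply Theorems 2 and 3, and rescale $\epsilon$. □

## 4. ANALYSIS OF CLUSTERING QUALITY

We will use Auerbach's lemma in the following form.

**FACT 1.** *Every normed space of dimension at most two has linear functionals $f_1,f_2$ with*
$$\max\{|f_1(v)|,|f_2(v)|\}\le\|v\|\le|f_1(v)|+|f_2(v)|\quad\text{for all }v.$$

### 4.1 Optimality of the lists

In the Euclidean case let $\mu_i=2i-\sum_o\kappa_{io}\,o$. The derivative of (1) in $\kappa_{io}$ is $\|o-\mu_i\|^2-\|i-\mu_i\|^2$. In a general metric let $\mu_i=i$. In both cases, optimality gives
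$$\varphi_{io}>0\ \text{ and }\ \varphi_{io'}<1\quad\Longrightarrow\quad d(o,\mu_i)\le d(o',\mu_i). \tag{2}$$

We compare the following two costs, both taken to be zero if $u_{ij}=0$:
$$A_{ij}=\frac{u_{ij}}{q_{ij}}\sum_o(y_o-x_{oj})\varphi_{io}\,d_{oj}^2,\qquad P_{ij}=\sum_ox_{oj}(1-\varphi_{io})\,d_{oj}^2 .$$

**LEMMA 5.** *In the Euclidean case, $\sum_ix_{ij}(A_{ij}-P_{ij})\le2V_j$ for every point $j$.*

PROOF. Put $j$ at the origin. Let $s=s_j$, $t=1-s$, and $e=\sum_ox_{oj}\,o$. We first show that every $i$ with $x_{ij}>0$ satisfies
$$2(A_{ij}-P_{ij})\le\|2i-e\|^2+t\,(V_j-4\|i\|^2). \tag{3}$$
Write $u=u_{ij}$, $q=q_{ij}=u+t$, $m=s-u=1-q$, and $\xi=2i-e$.

Suppose $u>0$. Let $\bar p$ be the mean of the sources under the weights $x_{oj}(1-\varphi_{io})$, which total $u$. Let $\bar p+g$ be their mean under the weights $(y_o-x_{oj})\varphi_{io}$, which total $q$. The conclusion of (2) reads $\|o\|^2-\|o'\|^2\le2\langle\mu_i,o-o'\rangle$. Averaging it under these two systems of weights gives
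$$A_{ij}-P_{ij}\le2u\langle\mu_i,g\rangle .$$
The mean of the list is $(e-u\bar p)+q(\bar p+g)$. Hence $\mu_i=\xi-t\bar p-qg$. Maximizing over $g$ gives
$$2(A_{ij}-P_{ij})\le\frac uq\|\xi-t\bar p\|^2=\|\xi\|^2+t\Big(u\|\bar p\|^2-\frac{\|\xi+u\bar p\|^2}{q}\Big). \tag{4}$$

The weights $x_{oj}\varphi_{io}$ total $m$ and have first moment $e-u\bar p$. Cauchy–Schwarz and $m+q=1$ therefore give
$$u\|\bar p\|^2+\frac{\|e-u\bar p\|^2}{m}\le V_j,\qquad \frac{\|e-u\bar p\|^2}{m}+\frac{\|\xi+u\bar p\|^2}{q}\ge\|e+\xi\|^2=4\|i\|^2 .$$
If $m=0$, then $e=u\bar p$ and the term with denominator $m$ is omitted. So the bracket in (4) is at most $V_j-4\|i\|^2$, which proves (3).

Suppose $u=0$. The left side of (3) is zero, so the case $t=0$ is clear. For $t>0$, use
$$V_j+\|\xi\|^2/t\ge\|e\|^2/s+\|\xi\|^2/t\ge4\|i\|^2.$$

Finally, sum (3) with weights $x_{ij}$. The right side becomes
$$4V_j-(4-s)\|e\|^2-t(4-s)V_j\le4V_j.\qquad\square$$

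In a general metric, the conclusion of (2) gives $d_{oj}\le d_{ij}+d_{io'}\le2d_{ij}+d_{o'j}$. Since $(2a+b)^2\le6a^2+3b^2$, averaging gives
$$A_{ij}\le6u_{ij}d_{ij}^2+3P_{ij}. \tag{5}$$
We always have $u_{ij}\le1$ and $P_{ij}\le V_j$. Thus, by Lemma 5 or by (5),
$$\sum_ix_{ij}A_{ij}\le9V_j. \tag{6}$$

### 4.2 Bounding the cost of a move

As in [3], the potential is $\Phi=\alpha V+B$. For a function $f$ of the state, write
$$\mathcal Df=\sum_oy_o\,(f(X^o)-f(X)).$$

**LEMMA 6.** *In every state, $\sum_oy_ov_o=0$ and $\mathcal DV\le-V$.*

PROOF. Since $\sum_oy_o\varphi_{io}=1$, we have $\mathcal Dy_i=-y_i$ and $\mathcal Dx_{ij}\le-x_{ij}$. This gives the claim about $V$ and the first coordinate of the sum.

Hits remove the reserve of $j$, and their total weight in $\mathcal D$ is $\sum_ox_{oj}=s_j$. Misses add mass $\sum_ix_{ij}(1-s_j)=s_j(1-s_j)$ in proportion to the old reserve. That is, they add $s_j$ copies of it. Hence $\mathcal D\zeta_j=0$. □

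**LEMMA 7.** *In every state, $\mathcal D\Phi\le0$.*

PROOF. Fix $j$, and write $(a)_+=\max\{a,0\}$. After a hit by $o$, the potential of $j$ is
$$d_{oj}^2-\sum_ix_{ij}(1-\varphi_{io})(d_{oj}^2-\alpha d_{ij}^2)_+ .$$
Hits therefore contribute $V_j-s_j(\alpha V_j+B_j)-H_j$, where
$$H_j=\sum_{i,o}x_{ij}x_{oj}(1-\varphi_{io})(d_{oj}^2-\alpha d_{ij}^2)_+ .$$
Misses contribute $s_jB_j+\sum_ix_{ij}(A_{ij}-\alpha q_{ij}d_{ij}^2)$. Since $q_{ij}=u_{ij}+1-s_j$, the total is
$$(1-\alpha)V_j+\sum_ix_{ij}(A_{ij}-\alpha u_{ij}d_{ij}^2)-H_j. \tag{7}$$

In the Euclidean case, use $H_j\ge\sum_ix_{ij}(P_{ij}-\alpha u_{ij}d_{ij}^2)$. By Lemma 5, (7) is at most $-2V_j+2V_j=0$.

In a general metric, use $H_j\ge0$ and (5). Then (7) is at most $-4V_j+\sum_ix_{ij}(d_{ij}^2+3V_j)\le0$. □

### 4.3 Controlling both budgets

**LEMMA 8.** *In every state, $\sum_oy_o\|v_o\|_X\le2$.*

PROOF. Apply Fact 1 to $\|\cdot\|_X$. Each of the two functionals satisfies $\sum_oy_o|f(v_o)|=\max_{v\in\mathcal P_X}f(v)\le1$. □

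Since $1/w_o\le1+\|v_o\|_X/\eta$ and $|y|\le k'$, the probabilities in Walk sum to at most one.

Consider a run of Walk$(k')$, and let $L=L(k')$. At any moment, let $E\in\mathbb R^2$ be the sum of $w_ov_o$ over the moves made so far. Let $\nu$ be the number of these moves with $w_o<1$. Rounding down adds at most one unit to $|\zeta|$ over the whole run, and it never increases $|y|$, $V$ or $B$. Therefore
$$|S|+|y|\le k'+1+\nu+E_1,\qquad|\zeta|\le z+1+E_2. \tag{8}$$

We will cancel the error $E$ with a fractional solution whose error points the opposite way. Let $\mathcal K$ be the set of $v\in\mathbb R^2$ for which some fractional solution has
$$|y|\le k'+c_0+v_1,\qquad|\zeta|\le z+1+v_2,\qquad\text{cost}\le10L/\rho .$$
This set is closed, convex, bounded below in each coordinate, and contains $0$. So $\mathcal M=\mathcal K\cap(-\mathcal K)$, its Macbeath region at $0$, is the unit ball of a norm $\|\cdot\|_{\mathcal M}$ on its span. Call a moment *regular* if
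$$\nu\le c_0-1,\qquad \Phi\le5L/\rho,\qquad E\in\mathcal M.$$

**LEMMA 9.** *At a regular moment, $\mathcal P_X\subseteq8\mathcal M$.*

PROOF. Let $v=\sum_o\sigma_oy_ov_o$ with $|\sigma_o|\le1$. Put $\pi_o=(1+\sigma_o)y_o/4\in[0,y_o/2]$. By Lemma 6, $\sum_o\pi_ov_o=v/4$. Define $(y',x',h',\zeta')$ coordinatewise as
$$X+\sum_o\pi_o(X^o-X).$$

We check that this gives a fractional solution.

- The quantities $y_i$ and $y_i-x_{ij}$ lose at most the fraction $\sum_o\pi_o\varphi_{io}\le1/2$.
- Each reserve entry loses at most the fraction $\sum_o\pi_ox_{oj}/y_o\le1/2$.
- Each $x_{ij}$ loses at most the sum of these two fractions.

All of them stay nonnegative, and each point still has total mass one. For $o\notin S$, only $X^o$ settles mass at $o$, so $h'_{oj}\le\pi_o$. The assignment $x'+h'$ is thus supported by the opening $y'+\mathbf 1_S+\sum_{o\ne o_0}\pi_o\mathbf 1_o$. The total opening and the discarded mass are $(|S|+|y|,|\zeta|)+v/4$.

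Moves add cost through hits, through mass settled by misses, and through growth of reserves. With weights $y_o$, these additions are at most $V$, $9V$ by (6), and $B$. The new solution therefore costs at most
$$V+B+\tfrac12(10V+B)\le2\Phi\le10L/\rho .$$

By (8), $E+v/4\in\mathcal K$. Averaging with $-E\in\mathcal K$ gives $v/8\in\mathcal K$. The same holds for $-v$. □

**LEMMA 10.** *With probability at least $\epsilon/14$, step 2 of Walk ends with*
$$\nu\le c_0-1,\qquad E\in\gamma\mathcal M,\qquad B+100V\le(\alpha+2\epsilon)L .$$

PROOF. Before rounding down, a step changes each linear function $f$ of $(y,x,h,\zeta)$ by $\mathcal Df/\Lambda$ in expectation. By Lemmas 6 and 7, $E$ is a martingale and $\Phi$ is a nonnegative supermartingale starting at $\alpha L$. We show that three bad events each have probability at most $\rho$.

The first is that $\Phi$ ever exceeds $5L/\rho$. The maximal inequality for nonnegative supermartingales gives the bound.

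The second is that $\nu$ exceeds $c_0-1$. By Lemma 8, a step has $w_o<1$ with probability at most $2/(\eta\Lambda)$. So $\mathbb E\nu\le2T/\eta$, and Markov's inequality applies.

For the third, let $E^*$ be the value of $E$ at the first irregular moment, or at the end if there is none. By Lemma 9, every increment up to then satisfies $\|w_ov_o\|_{\mathcal M}\le8w_o\|v_o\|_X$. Let $f$ be either functional given by Fact 1 for $\mathcal M$. Each such increment of $f(E)$ has conditional second moment at most
$$\sum_o\frac{y_o}{w_o\Lambda}\cdot64w_o^2\|v_o\|_X^2\le\frac{64\eta}{\Lambda}\sum_oy_o\|v_o\|_X\le\frac{128\eta}{\Lambda}.$$
Hence $\mathbb Ef(E^*)^2\le128\eta T$, and $\mathbb E\|E^*\|_{\mathcal M}^2\le512\eta T=\rho\gamma^2$. The third bad event is $\|E^*\|_{\mathcal M}>\gamma$, and Markov's inequality bounds it.

If no bad event occurs, there is no first irregular moment. Then the first two conclusions hold.

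At the end, $\mathbb EV\le e^{-T}L$ by Lemma 6. So $\mathbb E(B+100V)\le(\alpha+\epsilon)L$, and the third conclusion holds with probability at least $\epsilon/(\alpha+2\epsilon)\ge\epsilon/7$. Subtract $3\rho=\epsilon/14$. □

**LEMMA 11.** *Walk$(k')$ always returns at most $k'+c$ centers and $z$ outliers. With probability at least $\epsilon/14$, its cost is at most $(\alpha+9\epsilon)L(k')$.*

PROOF. The budgets follow from Lemma 1 and steps 4 and 5. For the cost, assume the event of Lemma 10. By Lemma 1 and (8),
$$|C_1|\le k'+c_0+5+E_1,\qquad|Z_1|\le z+1+E_2,\qquad cost(C_1,Z_1)\le(\alpha+2\epsilon)L\le7L .$$

Let $Y$ be a fractional solution witnessing $-E/\gamma\in\mathcal K$. Mix $(C_1,Z_1)$ and $Y$ with weights $1/(1+\gamma)$ and $\gamma/(1+\gamma)$. The errors cancel, so the mixture is feasible for the program in step 4.

On the moved instance, $(C_1,Z_1)$ costs zero. Since $(a+b)^2\le2a^2+2b^2$, the solution $Y$ costs at most $20L/\rho+14L\le21L/\rho$ there. So the program has value at most $21\gamma L/\rho$. Coarse then returns a solution of cost at most $2100\gamma L/\rho=\epsilon^2L$ on the moved instance.

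By Minkowski's inequality, its cost on the original points is at most
$$\big(\sqrt{\alpha+2\epsilon}+\epsilon\big)^2L\le(\alpha+9\epsilon)L.\qquad\square$$

### 4.4 Instances that are sensitive to k

In this subsection we assume
$$k>c\quad\text{and}\quad L(k-c)>(1+\epsilon)\mathrm{OPT}. \tag{9}$$
Scale distances so that $\mathrm{OPT}=1$. Fix an optimum $(C^*,Z^*)$ with $|C^*|=k$ and $|Z^*|=z$.

**LEMMA 12.** *There is $\theta\ge0$ such that all pairs $(C,Z)$, of any sizes, satisfy*
$$cost(C,Z)+\lambda(|C|-k)+\theta(|Z|-z)\ge-1. \tag{10}$$

PROOF. Consider a fractional solution of cost $W$ with $|\zeta|\le z$. We claim that $W+\lambda|y|\ge\lambda(k-c)$. This is clear if $|y|\ge k-c$. Otherwise, mix it with the optimum, giving it weight $c/(k-|y|)$. The mixture has opening $k-c$, so (9) gives $W>\lambda(k-|y|)$. This proves the claim.

Now minimize $W+\lambda|y|$, and let $\theta$ be an optimal dual multiplier for the constraint $|\zeta|\le z$. Linear programming duality bounds the left side of (10) below by $-\lambda c=-\epsilon$. □

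For $b\in C^*$, let $n_b$ be the size of its optimal cluster, and let $g_b=d(b,C^*\setminus\{b\})$. Call $b$ *good* if its cluster costs at most $\delta$ and $n_b\min\{g_b^2,\theta\}\ge\lambda/4$. Otherwise call it *bad*.

**LEMMA 13.** *At most $2/\delta$ centers are bad, and $\sum_{j\in Z^*}(\theta-d(j,C^*)^2)_+\le2$.*

PROOF. At most $1/\delta$ clusters cost more than $\delta$.

Suppose $m$ centers have $n_b\theta<\lambda/4$. Close them and discard their clusters. Then (10) gives $m\le3/\lambda$.

Suppose $m$ centers have $n_bg_b^2<\lambda/4$. Direct an edge from each center to a nearest other center. This graph has out-degree one, so it is 3-colorable. We can thus close $m'\ge m/3$ of the $m$ centers while their nearest neighbors stay open. The cost becomes at most $2+m'\lambda/2$, and (10) gives $m'\le6/\lambda$.

In total, at most $1/\delta+21/\lambda\le2/\delta$ centers are bad. For the second claim, apply (10) after restoring the outliers with $d(j,C^*)^2<\theta$. □

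If no center is good, Cells guesses $G=C^*$ and finds an optimum. So assume that a good center exists; in particular, $\theta>0$.

**LEMMA 14.** *For some guesses in Cells, $G$ is a subset of $C^*$ containing all bad centers, and the following hold.*

1. *Each good center $b$ has its own remaining anchor $a(b)$, with $d(b,a(b))\le\epsilon\min\{g_b,\sqrt\theta\}$. Call these anchors true and the other remaining anchors false.*
2. *$D$ is the least distance between a true and a false anchor, or $\infty$ if no anchor is false. Moreover, $D\ge0.49\sqrt\theta$.*
3. *If $D<\infty$, at least $36/\theta$ points of $Z^*$ are within $(1+3\epsilon)D$ of $G$.*

PROOF. Take $\tau\in[\delta,2\delta]$, and retain the anchors with $r(a)\le\epsilon\sqrt\theta/4$. Their balls $Q_a=\{j\in U:d_{aj}\le r(a)\}$ are disjoint, and
$$|Q_a|\ge\delta/r(a)^2\ge\lambda/(16\theta).$$

For good $b$, at least half of its cluster is within squared distance $2\tau/n_b$ of $b$. Hence
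$$r(b)^2\le2\tau/n_b\le(\epsilon/4)^2\min\{g_b^2,\theta\}.$$
The scan provides an anchor $a(b)$ with $r(a(b))\le r(b)$ and $d(b,a(b))\le4r(b)$. These anchors are retained. They are distinct because $2\epsilon<1$. This gives property 1.

Call a retained anchor *near* if $d(a,C^*)\le\sqrt\theta/2$, and *far* otherwise. We count the near anchors. By the separation of anchors, each center is within $2r(a)$ of at most one anchor $a$. This accounts for at most $k$ anchors.

To count the others, give each optimal inlier weight $d(j,C^*)^2$, and each optimal outlier weight $(\theta-d(j,C^*)^2)_+$. The total weight is at most 3 by Lemma 13. If a near anchor has $d(a,C^*)>2r(a)$, then every $j\in Q_a$ satisfies $r(a)<d(j,C^*)\le\frac34\sqrt\theta$. Each such point has weight at least $r(a)^2$, so $Q_a$ has weight at least $\delta$.

There are thus at most $k+3/\delta$ near anchors, and at least $k-2/\delta$ of them are true. Delete the other near anchors.

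Also delete the $\lceil832/\lambda\rceil$ far anchors closest to $C^*$, or all far anchors if there are fewer. Let $G$ consist of the bad centers and a nearest optimal center for each deleted far anchor. Both $G$ and the deleted set have size at most $6/\delta$. Every false anchor is far, so $D\ge(\frac12-\epsilon)\sqrt\theta$. This gives property 2.

Suppose $D<\infty$. The balls of the deleted far anchors contain at least $52/\theta$ points, all at distance at least $\sqrt\theta/4$ from $C^*$. At most $16/\theta$ of them are optimal inliers. Some false anchor is within $D+\epsilon\sqrt\theta$ of $C^*$, and the deleted far anchors are no farther from $C^*$. Their balls therefore lie within $D+\frac54\epsilon\sqrt\theta\le(1+3\epsilon)D$ of $G$. This gives property 3. □

**LEMMA 15.** *Under (9), the expected cost of Cells is at most $(3+O(\epsilon))\mathrm{OPT}$ for Euclidean inputs, and at most $(4+O(\epsilon))\mathrm{OPT}$ for general metrics.*

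PROOF. Use the guesses of Lemma 14. We describe a solution allowed in step 5. Open $G$, and open each good $b\notin G$ for the cell of $a(b)$. This opens exactly $C^*$. Optimal inliers whose center is in $G$ keep that center.

Let $j$ be any other optimal inlier, with center $b$. Write $d=d(j,b)$ and $\ell=d(j,a(b))$. Call $j$ *kept* if the anchor of its cell is true and within distance $\ell$ of $j$. Otherwise call it *lost*.

*Kept points.* Serve a kept point in the cell of $a(b')$ by $b'$, at distance $d'$. If $b'\ne b$, then
$$d'\le d+\epsilon(g_b+g_{b'})\le d+2\epsilon(d+d').$$
So every kept point costs at most $(1+O(\epsilon))d^2$.

*Lost points.* Note that $d(j,a_1)\le\ell$. If $a_1$ is false, then $D\le d(a_1,a(b))\le2\ell$. If $a_1$ is true, then $j$ can be lost only if $a_2$ exists, which implies $\ell\ge d(j,a_1)\ge(1-1/\sqrt3)D$. Thus, whenever $j$ can be lost, $D$ is finite and
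$$\ell\ge0.42D\ge0.2\sqrt\theta,\qquad d\ge\ell-\epsilon\sqrt\theta\ge(1-5\epsilon)\ell\ge\sqrt\theta/6 .$$
At most $36/\theta$ optimal inliers have $d\ge\sqrt\theta/6$. By property 3, we can discard each lost point and serve a distinct point of $Z^*$ in its place, at cost at most $(1+3\epsilon)^2D^2$. Exactly $z$ points remain discarded.

*Expected cost.* It remains to bound the charge to a point that can be lost. We omit factors $1+O(\epsilon)$, so that $\ell\le d$. In a general metric, $a_1$ must be false, and the charge is at most $D^2\le4d^2$. In Euclidean space there are three cases.

- *$a_1$ is true.* The point is kept with probability at least $2/3$. Its expected charge is at most
$$\Big(\frac23+\frac{1}{3(1-1/\sqrt3)^2}\Big)d^2<3d^2 .$$
- *$a_1$ is false and $\ell\ge D/\sqrt3$.* The charge is at most $\max\{d^2,D^2\}\le3d^2$.
- *$a_1$ is false and $\ell<D/\sqrt3$.* Then $a(b)$ is eligible as $a_2$, so $a_2$ exists and $d(j,a_2)\le\ell$. The points $a_1,a_2,a(b)$ lie in a ball of radius $\ell$. Their three squared distances therefore sum to at most $9\ell^2<3D^2$. The two distances from $a_1$ are at least $D$, so $d(a_2,a(b))<D$. Hence $a_2$ is true, and $j$ is kept with probability $1/3$. Its expected charge is at most $\frac13d^2+\frac23\cdot4d^2=3d^2$.

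Summing over the optimal inliers proves the lemma. □

### 4.5 The final step

PROOF OF THEOREM 3. If $k\le c$, the algorithm is exact. Otherwise every run of Cells respects both budgets by construction, and every run of Walk$(k-c)$ does so by Lemma 11.

If $L(k-c)\le(1+\epsilon)\mathrm{OPT}$, a run of Walk$(k-c)$ costs at most $(\alpha+9\epsilon)(1+\epsilon)\mathrm{OPT}$ with probability at least $\epsilon/14$.

If not, then (9) holds. By Lemma 15 and Markov's inequality, a run of Cells costs at most $(\alpha+O(\epsilon))\mathrm{OPT}$ with probability $\Omega(\epsilon)$.

In either case, $O(\epsilon^{-1}\log n)$ independent runs reduce the failure probability to $1/n$. □

## 5. OTHER RELATED WORK

Several algorithms relax one of the budgets. Friggstad et al. [6] use $(1+\epsilon)k$ centers and obtain an approximation scheme in doubling metrics. Grunau and Rozhoň [7] discard $(1+\epsilon)z$ points and obtain the ratio $O(1/\epsilon)$ with fast sampling algorithms.

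Without outliers, Anand et al. [1] obtain $3+\ln2+\epsilon$ in Euclidean space and about $4.9$ in general metrics. Jiang [10] cites a preprint of Zhu reporting $1+8/e+\epsilon$ for general metrics. Our ratio 5 is the outlier-free ratio of [3], and inequality (5) is essentially theirs.

Keeping the cheaper surviving assignments after a hit appears in [4, 16]. Special treatment of large moves, to control the number of centers, appears in [3, 4, 16]. Those papers remove the remaining extra centers by the reduction of Li and Svensson [13], which is stated for instances without outliers. The use of sensitivity to $k$ to isolate clusters appears in Awasthi, Blum and Sheffet [2]. Lemmas 12–14 parallel the structural arguments of Jiang [10], including his weights on inliers and outliers.

## 6. CONCLUSIONS

Euclidean k-means with outliers has a $(3+\epsilon)$-approximation with exactly $k$ centers and $z$ outliers. We do not claim that 3 is optimal. Lemma 7 discards a positive part in $H_j$, and using it may lower the ratio of Walk; Cells would then need a matching improvement. It would also be useful to reach the same guarantee in a running time whose exponent does not depend on $\epsilon$.
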